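# Sharp Limits on the Harm of Equalizing Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted effect of Sun, Zheng and Weinstein evaluates a policy that gives each member of a disadvantaged group the mediator values of a random donor from the advantaged group. This policy can do harm even when every mechanism of the causal model is increasing. We determine how much. If the risk of a bad outcome is $q$ before the policy, the worst-case risk after equalizing one mediator is exactly $q\ln(e/q)$. For $d$ mediators taken from separate donors, it is of order $q\ln^d(1/q)$ as $q\to0$. For $d$ mediators taken from one donor, as in the original definition, it is $(1+o(1))\sqrt{2q}$ when $d=2$. It remains of order $\sqrt q$ for every larger $d$, with a constant that is doubly exponential in $d$. The same curves bound the difference between adjusted and natural indirect effects, whose sharp bound for one mediator is $1/e$. The results hold for every causal graph and allow unobserved confounders.

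## 1 Introduction

Causal decomposition asks how much of a health disparity would disappear if a mediator, such as income, were equalized between groups. Sun, Zheng and Weinstein (2023) answer with the *adjusted effect*. Their policy regenerates the chosen mediators under the advantaged exposure, using an independent copy of the exogenous variables. In their spine-disease data, adjusting all mediators is not always better than adjusting one. They suggest that an improvement in one factor may provoke worse behavior elsewhere.

Suppose that no such adverse mechanism exists, so that raising any variable can only raise the others. The natural indirect effect then lies between zero and the total disparity. The adjusted effect need not, because the independent copy also destroys the match between a person's mediators and the rest of their circumstances. This leads to our question: *if every mechanism is beneficial, how much harm can equalization do, and how does the answer depend on the number of mediators?*

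**Our Contributions.** Let $q$ be the risk in the disadvantaged group before the policy. We prove that the supremum of the risk after the policy, over all monotone models, is as follows.

| Policy | Worst-case risk |
|---|---|
| One mediator | exactly $q\ln(e/q)$ |
| Two mediators, separate donors | exactly $q\left(1+\ln\frac1q+\frac12\ln^2\frac1q\right)$ |
| $d$ mediators, separate donors | $\Theta_d\left(q\ln^d\frac1q\right)$ |
| Two mediators, one donor | $(1+o(1))\sqrt{2q}$ |
| $d\ge2$ mediators, one donor | $2^{\Theta(2^d/\sqrt d)}\sqrt q$ |

The last three rows concern $q\to0$ with $d$ fixed. Using one donor preserves the dependence among the mediators, yet it has much the worse guarantee for rare outcomes. The exponent of $q$ drops at the second mediator and never drops again.

**Organization.** Sec. 2 discusses earlier work, and Sec. 3 states the results we borrow. Sec. 4 defines the policies and gives an example. Sec. 5 presents the bounds, Sec. 6 evaluates them numerically, and Sec. 7 concludes. Proofs not given in the text are in Appendix A.

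## 2 Related Work

The adjusted effect belongs to the family of randomized interventional effects (VanderWeele et al., 2014; Jackson and VanderWeele, 2018). Miles (2023) showed that such effects can be nonzero when no individual has an indirect effect. Yu et al. (2024) express their difference from natural effects through covariances. For a binary mediator, such an identity already gives the constant $1/4$ in Thm. 5.1. Rajamanickam (2026) states a one-sided ordering of interventional and natural effects under monotone response. For the adjusted effect studied here, differences of both signs occur.

Other work derives bounds from the observed distribution. Levis and Bonvini (2026) bound natural path-specific effects by optimal transport, and Le et al. (2026) bound their distance from recanting-twin effects. Both use measured intermediate confounders. Levis et al. (2024) study stochastic interventions under sensitivity models for unmeasured confounding. Monotonicity has long been used to bound effects (Manski and Pepper, 2000) and to sign confounding bias (VanderWeele and Robins, 2010). Our Lemma 5.1 is an argument of that kind.

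Several ideas in our proofs come from probability and combinatorics. The curve $x\ln(e/x)$ arises from a classical integration of a maximal inequality, as in the prophet regions of Hill and Kertz (1983). Lemma 5.2 classifies points by the set families that Hoşten and Morris (1999) used for the order dimension of complete graphs. Lemma 5.3 uses Hajnal's lexicographic orders (Spencer, 1971), with points expanded into clusters (compare Agnarsson et al., 1999), and a variant of the tribes function of Ben-Or and Linial (1985). The constant $\sqrt2$ relies on an inequality of Gladkov (2023).

**In contrast** to the causal results above, ours quantify the damage caused by the independent draw itself, uniformly over graphs and confounders. To our knowledge, neither the sharp curves nor the separation between one donor and separate donors has been obtained before.

## 3 Preliminary

**Structural Causal Model (SCM).** An SCM on a finite directed acyclic graph sets each variable to a function of its parents and its own exogenous noise. The binary exposure $R$ is a root. We collect the noises of all other variables in a vector $U$ that is uniform on $[0,1]^n$ and independent of $R$. Variables are real-valued and may be unobserved. An unbounded variable can be recoded by an increasing map.

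Vectors are ordered coordinatewise, and $\vee,\wedge$ denote maximum and minimum. "Increasing" means nondecreasing, and all functions and sets are Borel. Increasing functions of finitely valued arguments are extended to real arguments by rounding.

**Correlation Inequalities.** We use two.

**Proposition 3.1** (Harris, 1960; Esary et al., 1967). *If $h_1,h_2$ are bounded and increasing, then $\mathbb E[h_1(U)h_2(U)]\ge\mathbb Eh_1(U)\,\mathbb Eh_2(U)$.*

**Proposition 3.2** (from Theorem 2.1 in Gladkov, 2023). *Let $E,G_1,\dots,G_k$ be increasing events with $G_i\cap G_j\subset E$ for $i\ne j$. Then*
$$P(E)\ge\sum_{i<j}P(G_i\setminus E)\,P(G_j\setminus E).$$

Gladkov proves this for independent bits, in a stronger form whose left side is multiplied by the probability that none of the events occurs. To pass to $[0,1]^n$, truncate each coordinate of $U$ to $r$ binary digits. This changes an increasing event on a set of measure at most $n2^{-r}$, and we let $r\to\infty$.

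**Self-Dual Families.** Call a family of subsets of $[d]=\{1,\dots,d\}$ a *type* if it is closed under supersets and contains exactly one of $I,I^c$ for every $I$. Let $\lambda_d$ be the number of types. For $d\ge2$, put
$$L_d:=\binom{d-1}{\lfloor d/2\rfloor-1}\sim\frac{2^d}{\sqrt{2\pi d}}.$$
Kleitman (1969) showed that the number of superset-closed families on $[r]$ is $2^{(1+o(1))\binom r{\lfloor r/2\rfloor}}$. A type is determined by its members contained in $[d-1]$, so
$$\log_2\lambda_d\le(1+o(1))L_d.\tag{1}$$

## 4 Joint and Separate Adjustment

**Problem Setup.** Let $R=1$ denote the advantaged group. The outcome $Y$ lies in $[0,1]$, and higher is better. Put $\mu_r:=\mathbb E[Y\mid R=r]$. We call $q:=1-\mu_0$ the *risk* of the disadvantaged group.

Let $S$ be a set of $d$ variables other than $R$ and $Y$, and let $M$ be the vector of their values. Write $M(r)$ and $Y(r,m)$ for counterfactuals, and define
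$$\theta_S:=\mathbb E\,Y(0,G),\qquad\nu_S:=\mathbb E\,Y(0,M(1)),$$
where $G$ is $M(1)$ computed from an independent copy of $U$. The *adjusted* and *unadjusted* effects of Sun et al. are
$$\delta_S=\theta_S-\mu_0,\qquad\zeta_S=\mu_1-\theta_S.$$
The natural indirect effect is $\nu_S-\mu_0$.

We call this policy *joint adjustment*, since one donor supplies all the mediators. In *separate adjustment*, each mediator comes from its own independent donor. We write $G^\times$ for the resulting vector and put $\theta_S^\times:=\mathbb E\,Y(0,G^\times)$.

**Example 4.1.** Let $X,\xi\sim\mathrm{Bern}(1/2)$ and $\xi_1,\xi_2\sim\mathrm{Bern}(1/10)$ be independent. Think of $X$ as wealth and of $M_1,M_2$ as two routes to care. Set
$$M_j\gets X\vee(R\wedge\xi_j),\qquad Y\gets(M_1\vee M_2)\wedge(X\vee\xi).$$
All mechanisms are increasing, $\mu_0=0.5$ and $\mu_1=0.5475$. Adjusting either mediator alone gives $\delta=\frac12\cdot0.55\cdot\frac12=0.1375$. Adjusting both jointly gives $\delta=0.595\cdot\frac34-\frac12=-0.05375$. Thus two helpful policies can combine into a harmful one without any adverse mechanism.

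## 5 Worst-Case Bounds

We make one structural assumption.

**Assumption 5.1** (Monotone SCM). *Every structural function is increasing in its parents and its noise.*

*Remark.* For statements that do not involve $\nu_S$, it is enough that each variable be stochastically increasing in its parents. Conditional quantile functions then give a monotone SCM with the same interventional distributions.

The problem reduces to an extremal problem for two functions.

**Definition 5.1** (Monotone Pair). A *monotone pair* of dimension $d$ consists of increasing maps $g:[0,1]^n\to\mathbb R^d$ and $f:\mathbb R^d\times[0,1]^n\to[0,1]$, for any $n$. Let $M=g(U)$. Let $G$ have the law of $M$, and let $G^\times$ have the product of its marginal laws, both independent of $U$. Put
$$p:=\mathbb Ef(M,U),\qquad\theta:=\mathbb Ef(G,U),\qquad\theta^\times:=\mathbb Ef(G^\times,U).$$
For $x\in[0,1]$, define $\Psi_d(x)$ and $\Psi_d^\times(x)$ as the suprema of $\theta$ and $\theta^\times$ over pairs with $p\le x$.

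**Proposition 5.1.** *Under assump. 5.1,*
$$1-\Psi_d(1-\mu_0)\le1-\Psi_d(1-\nu_S)\le\theta_S\le\Psi_d(\nu_S)\le\Psi_d(\mu_1).\tag{2}$$
*The outer bounds are sharp for every $\mu_0\le\mu_1$, and the inner bounds are sharp for every $\nu_S$. The same holds for $\theta_S^\times$ and $\Psi_d^\times$.*

Here "sharp" means that monotone models approach the bound arbitrarily closely. In particular, **$\Psi_d(q)$ is the worst-case risk after joint adjustment**, and $\Psi_d^\times(q)$ is the worst-case risk after separate adjustment.

For a pair, write
$$a(m):=\mathbb Ef(m,U),\qquad\bar F_I(m):=P(M_j\ge m_j\text{ for all }j\in I),\qquad\bar F:=\bar F_{[d]}.$$
We abbreviate $\bar F_{\{j\}}$ to $\bar F_j$. As for any real random variable, $P(\bar F_j(M)\le t)\le t$.

**Lemma 5.1.** *Every monotone pair satisfies $\bar F\ge\bar F_I\bar F_{I^c}$, $\bar F\ge\prod_j\bar F_j$ and $a\bar F\le p$. Hence, for any random vector $Z$ independent of $U$,*
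$$\mathbb Ef(Z,U)\le\int_0^1P\big(\bar F(Z)\le p/s\big)\,ds.\tag{3}$$

*Proof.* The first two inequalities follow from Prop. 3.1. That proposition and the monotonicity of $f$ in $m$ give
$$a(m)\bar F(m)\le\mathbb E\big[f(m,U)\mathbf 1\{M\ge m\}\big]\le p.$$
Finally, $\mathbb Ef(Z,U)=\int_0^1P(a(Z)\ge s)\,ds$. ∎

**One mediator.** In this case (3) is sharp. Throughout, $\ell:=\ln(1/x)$.

**Theorem 5.1.** *We have $\Psi_1(x)=x(1+\ell)$. Consequently, for a single mediator under assump. 5.1,*
$$\delta_S\ge(1-\mu_0)\ln(1-\mu_0),\qquad\zeta_S\ge\mu_1\ln\mu_1,\qquad|\theta_S-\nu_S|\le1/e.$$
*If the mediator takes at most $k\ge2$ values, then $|\theta_S-\nu_S|\le(1-1/k)^k$. All four bounds are sharp.*

**Several mediators, adjusted separately.** Each further mediator costs one logarithm.

**Theorem 5.2.** *For every $d$,*
$$x\Big(1+\frac\ell d\Big)^d\le\Psi_d^\times(x)\le x\sum_{j=0}^d\frac{\ell^j}{j!}.$$
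*The upper bound is an equality for $d\le2$.*

**Several mediators, adjusted jointly.** By (3), we need the lower tail of $\bar F(M)$. The product bound in Lemma 5.1 and a union bound give
$$P(\bar F(M)\le t)\le d\,t^{1/d}.\tag{4}$$
This suggests a worst case of order $x^{1/d}$. In fact the exponent never falls below $1/2$.

**Lemma 5.2.** *Every monotone pair satisfies $P(\bar F(M)\le t)\le2^d\lambda_d\sqrt t$.*

The square root is attained, and a doubly exponential constant is necessary.

**Lemma 5.3.** *Let $d\ge2$, $N=2^{L_d-1}$ and $\varepsilon>0$. If $N\varepsilon^2/2+(N\varepsilon)^3/6<x\le1$, then $\Psi_d(x)\ge1-e^{-N\varepsilon}$.*

*Proof-sketch.* Arrange many bits in rows. Occasionally a row consists of ones except for a single zero. Since $\mathbb R^d$ contains large antichains, an increasing vector $M$ can record the position of that zero. Let $f$ read the bit at the recorded position. A person's own $M$ then points to a zero, whereas a donor's $M$ almost always points to a one. The main exception needs two such rows, which has probability of order $\varepsilon^2$. The full proof is in the appendix.

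For two mediators, this construction is asymptotically optimal.

**Lemma 5.4.** *We have $\Psi_2(x)\le\sqrt{2x}+58x^{5/9}$.*

Together, the three lemmas give the main result.

**Theorem 5.3** (Main Theorem). *For every $d\ge2$, the worst-case risk after joint adjustment satisfies*
$$\liminf_{q\to0}\frac{\Psi_d(q)}{\sqrt q}\ge2^{L_d/2},\qquad\sup_{0<q\le1}\frac{\Psi_d(q)}{\sqrt q}\le2^{d+1}\lambda_d.$$
*As $d\to\infty$, the last constant is at most $2^{(1+o(1))L_d}$. For $d=2$, we have $\Psi_2(q)\sim\sqrt{2q}$ as $q\to0$.*

We also record what becomes of the constant $1/e$ as $d$ grows. Put $\Delta_d:=\sup_x(\Psi_d(x)-x)$. By Prop. 5.1, this is the supremum of both the harm $-\delta_S$ and the difference $|\theta_S-\nu_S|$.

**Proposition 5.2.** *We have $1-2e^{-d/32}\le\Delta_d\le1-e^{-d-1}$.*

*Remark (matching on covariates).* Donors are often matched on baseline covariates $C$. Suppose that $C$ is closed under taking parents and is disjoint from $S\cup\{R,Y\}$. Each stratum of $C$ then defines a monotone pair, even without monotonicity in $C$. Our explicit upper bounds on $\Psi_d$ and $\Psi_d^\times$ are concave, so by Jensen's inequality they also hold for matched draws.

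*Remark (monotone response is not enough).* Take $M=U\in[0,1]$ and $f(m,u)=\mathbf 1\{m>u\}$. This $f$ increases in $m$, but $p=0$ and $\theta=1/2$. Some restriction on the confounding is therefore needed for any guarantee that vanishes with $q$.

## 6 Numerical Illustration

The table gives worst-case risks after the policy. The two middle columns are exact values from Thms. 5.1 and 5.2, rounded. The last column applies Lemma 5.3 with $\varepsilon=0.0443$, $0.0141$ and $0.001413$.

| Initial risk | One mediator | Two, separately | Two, jointly |
|---|---|---|---|
| 0.1% | 0.79% | 3.2% | at least 4.3% |
| 0.01% | 0.10% | 0.53% | at least 1.4% |
| 0.0001% | 0.0015% | 0.011% | at least 0.14% |

These figures compare worst cases. In a given model, either policy may be the better one.

## 7 Conclusion

Equalizing mediators by an independent draw can harm the disadvantaged group even when all mechanisms are increasing. For one mediator, the risk grows by at most a logarithmic factor. For two or more mediators drawn from one donor, it can grow to the order of its square root. These guarantees need neither an admissible set nor observed confounders.

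Two constants remain undetermined for $d\ge3$: that of Thm. 5.2 and that of Thm. 5.3. For the latter, the logarithms of our two bounds differ asymptotically by a factor of at most two. The examples in Lemma 5.3 use very many confounders, and we do not claim that harm of this size is typical of health data.

## A Theoretical Analysis

Bernoulli variables below are increasing functions of independent coordinates of $U$. If $p=0$, Lemma 5.1 gives $\theta=\theta^\times=0$, so we assume $p>0$ when proving upper bounds.

***Proof of Prop. 5.1.*** Compositions of increasing functions are increasing. Hence $g=M(1)$ and $f(m,\cdot)=Y(0,m)$ form a monotone pair with $p=\nu_S$ and $\theta=\theta_S$, which gives $\theta_S\le\Psi_d(\nu_S)$. The *reflected* pair
$$\tilde g(u)=-g(\mathbf 1-u),\qquad\tilde f(m,u)=1-f(-m,\mathbf 1-u)$$
is also monotone, with values $1-p$ and $1-\theta$. This gives the other inner bound. The outer bounds follow because $\Psi_d$ is increasing and
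$$Y(0)=Y(0,M(0))\le Y(0,M(1))\le Y(1,M(1))=Y(1).$$

For sharpness, take a pair with $p\le x$ and $\theta$ close to $\Psi_d(x)$. Replacing $f$ by $f+s(1-f)$ for a suitable $s\in[0,1]$ makes $p=x$ without decreasing $\theta$. Let $X$ be a vector of independent uniform root variables, and let $\xi$ be an independent bit.

For the upper bound, use $x=\mu_1$. Set $M\gets g(X)$ if $R\vee\xi=1$, and $M\gets g(\mathbf 0)-\mathbf 1$ otherwise. Set $Y\gets f(M,X)\mathbf 1\{M\ge g(\mathbf 0)\}$. This model is monotone. It has $\theta_S=\theta$ and $\nu_S=x$, and its group means are $xP(\xi=1)$ and $x$. The first can be any $\mu_0\le\mu_1$.

For the lower bound, use $x=1-\mu_0$ and reflect the pair. Set $M\gets\tilde g(X)$ and $Y\gets\tilde f(M,X)\vee(R\wedge\xi)$. Then $\theta_S=1-\theta$ and $\nu_S=\mu_0$. The group means are $\mu_0$ and $\mu_0+(1-\mu_0)P(\xi=1)$, and the second can be any $\mu_1\ge\mu_0$. (To make $R$ affect every mediator, let $R=1$ raise them with a small probability. This changes all the means arbitrarily little.)

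The same arguments apply to separate adjustment. ∎

***Proof of Theorem 5.1.*** By (3), $\theta\le\int_0^1\min(1,p/s)\,ds=p\ln(e/p)$.

Now suppose that $M$ takes values $m_1<\dots<m_k$. Put $s_j=\bar F(m_j)$, $s_{k+1}=0$ and $t_j=s_j\vee p$. Lemma 5.1 gives
$$\theta\le\sum_{j=1}^k(s_j-s_{j+1})\min(1,p/s_j).$$
Let $r$ be the last index with $s_r\ge p$. The terms with $j\ge r$ sum to $p+s_{r+1}(1-p/s_r)$. This equals $p$ if $r=k$, and is at most $p+p(1-t_{r+1}/t_r)$ otherwise. In both cases,
$$\theta\le p+p\sum_{j<k}\Big(1-\frac{t_{j+1}}{t_j}\Big)\le p+(k-1)p\big(1-p^{1/(k-1)}\big).\tag{5}$$
The last step is the arithmetic–geometric mean inequality, since the ratios have product $t_k\ge p$.

To attain (5), let $X_1,\dots,X_n$ be independent $\mathrm{Bern}(s)$ variables, where $n=k-1$ and $s=x^{1/n}$. Let $M$ be the length of the initial run of ones, and put $f(m,X)=\prod_{i>m}X_i$. Both maps are increasing. We have $f(M,X)=1$ exactly when all bits equal one, so $p=x$. Moreover,
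$$\theta=s^n+\sum_{j=0}^{n-1}s^j(1-s)\,s^{n-j}=x+nx(1-s).$$
Letting $n\to\infty$ proves $\Psi_1(x)=x(1+\ell)$.

The stated bounds and their sharpness now follow from Prop. 5.1 and its proof, because
$$\max_xx\ln(1/x)=1/e,\qquad\max_s\,(k-1)s^{k-1}(1-s)=(1-1/k)^k.$$
For the $k$-valued statement, note that reflection and the lower-bound model both preserve the number of values. ∎

***Proof of Theorem 5.2.*** Let $V_0,\dots,V_d$ be independent uniforms. The variables $\bar F_j(G^\times)$ are independent, and each is stochastically at least uniform. Lemma 5.1 therefore gives, for $p\le x$,
$$\theta^\times\le P(V_0V_1\cdots V_d\le x)=x\sum_{j=0}^d\frac{\ell^j}{j!}.$$

For the lower bound, take $d$ one-dimensional pairs on disjoint coordinates of $U$, and multiply their functions $f$. Both $p$ and $\theta^\times$ multiply. Hence $\Psi_d^\times(x)\ge\Psi_1(x^{1/d})^d=x(1+\ell/d)^d$.

For $d=2$, use the bits $X_1,\dots,X_n$ of the previous proof. Let $M_1$ and $M_2$ be the lengths of the initial and final runs of ones, and put
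$$f(m,X)=\prod_{m_1<i\le n-m_2}X_i.$$
At $m=M$, every zero lies in the range of this product, so $p=x$. Also $a(m)=\min\{1,xe^{\ell(m_1+m_2)/n}\}$. As $n\to\infty$, each variable $e^{-\ell M_j/n}$ converges in law to $V_j\vee x$. Therefore
$$\theta^\times\to\mathbb E\min\Big\{1,\frac x{(V_1\vee x)(V_2\vee x)}\Big\}=\mathbb E\min\Big\{1,\frac x{V_1V_2}\Big\}=P(V_0V_1V_2\le x).\qquad∎$$

***Proof of Lemma 5.2.*** For $m\in\mathbb R^d$, let $\tau(m)$ consist of the sets $I$ for which either $\bar F_I(m)<\bar F_{I^c}(m)$, or the two are equal and $1\in I$. This family contains exactly one set from each complementary pair. If $I\in\tau(m)$ and $I\subset J$, then
$$\bar F_J(m)\le\bar F_I(m)\le\bar F_{I^c}(m)\le\bar F_{J^c}(m).$$
Equality throughout forces $1\in I\subset J$. Hence $J\in\tau(m)$, and $\tau(m)$ is a type.

Fix a type $\tau$. Put $K_\tau=\{m:\bar F(m)\le t,\ \tau(m)=\tau\}$ and $\epsilon_\tau=P(M\in K_\tau)$. For $m\in K_\tau$ and $I\in\tau$, Lemma 5.1 gives
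$$\bar F_I(m)^2\le\bar F_I(m)\bar F_{I^c}(m)\le t.$$

Let $M'$ be an independent copy of $M$. Either $\{j:M'_j\ge M_j\}$ or its complement belongs to $\tau$. Thus one of the two vectors dominates the other on some set in $\tau$. By symmetry, and since $|\tau|=2^{d-1}$,
$$\epsilon_\tau^2\le2\sum_{I\in\tau}P\big(M\in K_\tau,\ M'_j\ge M_j\text{ for all }j\in I\big)\le2^d\epsilon_\tau\sqrt t.$$
So $\epsilon_\tau\le2^d\sqrt t$. Summing over the types completes the proof. ∎

***Proof of Lemma 5.3.*** Write $L=L_d$.

*Step 1: labels.* Let $A_1,\dots,A_L$ be the subsets of $[d]$ of size $\lfloor d/2\rfloor$ that contain $1$. Put $\sigma_{ji}=1$ if $j\in A_i$, and $\sigma_{ji}=-1$ otherwise. For each $i$, both signs occur as $j$ varies. Two distinct sets $A_i,A_{i'}$ intersect, are incomparable and do not cover $[d]$. Hence $(\sigma_{ji},\sigma_{ji'})$ takes all four values as $j$ varies.

Fix $b\ge2$. A *label* is a word $z\in\{0,1\}^{L-1}\times\{0,\dots,b-1\}$. Labels that share their first $L-1$ digits form a *cluster*, so there are $N$ clusters. Define $c(z)\in(0,2)^d$ by
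$$c_j(z)=1+\sum_{i=1}^L\sigma_{ji}z_ib^{-i}.$$
If $z$ and $z'$ first differ in position $i$, then $c_j(z)-c_j(z')$ has the sign of $\sigma_{ji}(z_i-z_i')$. We claim:

$(*)$ *If $z\notin\{z',z''\}$ and $c(z)\le c(z')\vee c(z'')$, then $z'$ and $z''$ are distinct labels in one cluster.*

Let $i'$ and $i''$ be the first positions at which $z$ differs from $z'$ and from $z''$. Suppose that $i'\ne i''$, or that $i'=i''$ and the two differences have the same sign. Then some $j$ has $\sigma_{ji'}(z_{i'}-z'_{i'})>0$ and $\sigma_{ji''}(z_{i''}-z''_{i''})>0$. For this $j$ we get $c_j(z)>c_j(z')\vee c_j(z'')$, a contradiction. So $i'=i''$ and the differences have opposite signs. This is impossible at a binary digit, so $i'=i''=L$, which proves $(*)$.

*Step 2: the pair.* Let $w$ be a large integer, and set
$$\eta=w^{-1/2},\qquad\rho=w\eta(1-\eta)^{w-1},\qquad T=\lfloor\varepsilon/\rho\rfloor,\qquad b=Tw.$$
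Then $T\rho\le\varepsilon$. As $w\to\infty$, we have $\rho\to0$ and $T\rho\to\varepsilon$.

Divide each cluster into $T$ *rows* of $w$ labels. Give each label an independent bit $X_z$ with $P(X_z=0)=\eta$. Call $z$ *active* if all the other bits in its row equal one. Define
$$M=\bigvee_{z\text{ active}}c(z),\qquad f(m,X)=\mathbf 1\{\text{some }z\text{ has }c(z)\le m\text{ and }X_z=1\},$$
with $M=\mathbf 0$ if no label is active. Being active is an increasing event, so this is a monotone pair.

*Step 3: the value of $p$.* Call a row *full* if it has no zero, and *almost full* if it has exactly one. A row is almost full with probability $\rho$. Some row is full with probability at most $NT(1-\eta)^w\le N\varepsilon/\sqrt w$.

Suppose that no row is full. The active labels are then exactly the zeros of the almost full rows. If $f(M,X)=1$, some inactive label $z$ therefore has $c(z)\le M$. Since $c(z)>\mathbf 0$, at least one label is active. By $(*)$, either two active labels share a cluster or at least three labels are active. A union bound gives
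$$p\le\frac{N\varepsilon}{\sqrt w}+\frac{N\varepsilon^2}2+\frac{(N\varepsilon)^3}6,$$
which is less than $x$ for large $w$.

*Step 4: the value of $\theta$.* If the donor has an active label $z$, then $f(G,X)\ge X_z$. The recipient's bits are independent of the donor's, so
$$\theta\ge(1-\eta)\big(1-(1-\rho)^{NT}\big)\longrightarrow1-e^{-N\varepsilon}.\qquad∎$$

***Proof of Lemma 5.4.*** We first make two reductions, using new uniform coordinates $V,V'$ of $U$.

Replacing $f$ by $\mathbf 1\{f+V>1\}$ makes $f$ binary. Next, let $F$ be the distribution function of $M_1$. The variable $Z=(1-V')F(M_1-)+V'F(M_1)$ is uniform and increasing in $U$, and $M_1=F^{-1}(Z)$ almost surely. Replace $M_1$ by $Z$, and compose the first argument of $f$ with $F^{-1}$. Neither step changes $p$ or $\theta$. So we may assume that $f$ is binary and $M_1$ is uniform.

Define the increasing events $E=\{f(M,U)=1\}$ and $A_m=\{f(m,U)=1\}$. Then $P(E)=p$, $P(A_m)=a(m)$ and
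$$\{M\ge m\}\cap A_m\subset E.\tag{6}$$
Let $\pi$ be the law of $M$, and fix an integer $k\ge1$. We will construct small increasing events whose pairwise intersections lie in $E$ and whose probabilities sum to at least $\theta$, up to a small error.

*Step 1: truncation.* Lemma 5.1 and (4) give $P(a(M)\ge s)\le2\sqrt{p/s}$. Put $K=\{a\ge1/k\}$ and $\epsilon=\pi(K)$. Then
$$\epsilon\le2\sqrt{kp},\qquad\int_{K^c}a\,d\pi\le\int_0^{1/k}2\sqrt{p/s}\,ds=4\sqrt{p/k}.\tag{7}$$
On $K$ we have $\bar F\le kp$. Let $D(y)=\pi\{m\in K:m\le y\}$. By Fubini's theorem, $\int_KD\,d\pi\le\int_K\bar F\,d\pi\le\epsilon kp$. By Markov's inequality, the set $K'=\{y\in K:D(y)\le k^2p\}$ therefore satisfies $\pi(K\setminus K')\le\epsilon/k$.

*Step 2: intervals.* Since $M_1$ has no atoms, choose $0=e_0\le\dots\le e_k=1$ with $\pi\{m\in K:e_{i-1}<m_1\le e_i\}=\epsilon/k$ for each $i$. For $1\le i\le k$ and $1\le j\le k+1$, put
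$$c_{ij}=\sup\Big(\{e_{i-1}\}\cup\{y_1:y\in K',\ e_{i-1}<y_1\le e_i,\ a(y)\ge j/k\}\Big).$$
Then $c_{i1}\ge\dots\ge c_{i,k+1}=e_{i-1}$. The intervals $I_{ij}=(c_{i,j+1},c_{ij}]$, for $i,j\le k$, are disjoint. They cover the first coordinates of $\pi$-almost all points of $K'$. If $m\in K'$ and $m_1\in I_{ij}$, then $a(m)<(j+1)/k$.

Put $b_{ij}=\pi\{m\in K:m_1\in I_{ij}\}$. Then $b_{ij}\le\epsilon/k$ and $\sum b_{ij}\le\epsilon$, so
$$\int_Ka\,d\pi\le\frac{2\epsilon}k+\sum_{i,j}\frac jk\,b_{ij}.\tag{8}$$

*Step 3: events.* For each nonempty $I_{ij}$, choose a point $y\in K'$ with $y_1\in I_{ij}$, $y_1\ge c_{ij}-p$ and $a(y)\ge j/k$. Define the increasing event
$$G_{ij}=\{M_1>c_{i,j+1},\ M_2\ge y_2\}\cap A_y.$$
If $I_{i'j'}$ lies to the right of $I_{ij}$, then $G_{i'j'}$ implies $M_1\ge y_1$. By (6), $G_{ij}\cap G_{i'j'}\subset E$.

A point $m\in K$ with $m_1\in I_{ij}$ and $m_2<y_2$ satisfies either $m\le y$ or $y_1<m_1\le c_{ij}$. Such points have total mass at most $k^2p+p$. By Prop. 3.1,
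$$P(G_{ij})\ge\frac jk\big(b_{ij}-k^2p-p\big).$$
Subtracting $P(E)=p$, we obtain
$$P(G_{ij}\setminus E)\ge h_{ij}:=\Big(\frac jk\,b_{ij}-3k^2p\Big)_+.$$
For empty intervals, this formula gives $h_{ij}=0$.

*Step 4: conclusion.* Let $H=\sum h_{ij}$. Since $h_{ij}\le\epsilon/k$, Prop. 3.2 gives
$$2p\ge H^2-\sum h_{ij}^2\ge H(H-\epsilon/k).$$
Hence $H\le\sqrt{2p}+\epsilon/k$. Combining this with (7) and (8),
$$\theta\le4\sqrt{p/k}+\frac{2\epsilon}k+H+3k^4p\le\sqrt{2p}+10\sqrt{p/k}+3k^4p.$$
Take $k=\lceil p^{-1/9}\rceil\le2p^{-1/9}$. The last two terms then sum to at most $58p^{5/9}$. ∎

***Proof of Theorem 5.3.*** Lemma 5.2 and (3) give
$$\theta\le2^d\lambda_d\int_0^1\sqrt{p/s}\,ds=2^{d+1}\lambda_d\sqrt p,$$
and (1) bounds the constant.

For the lower bound, fix $\gamma\in(0,1)$ and put $\varepsilon=\gamma\sqrt{2q/N}$. For small $q$, the hypothesis of Lemma 5.3 holds with $x=q$. Hence $\liminf_{q\to0}\Psi_d(q)/\sqrt q\ge\gamma\sqrt{2N}=\gamma\,2^{L_d/2}$. Now let $\gamma\to1$. Since $L_2=1$, Lemma 5.4 supplies the matching upper bound for $d=2$. ∎

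***Proof of Prop. 5.2.*** Lemma 5.1 gives $\mathbb E[-\ln\bar F(M)]\le\sum_j\mathbb E[-\ln\bar F_j(M)]\le d$. By Markov's inequality, $\bar F(M)\ge e^{-d-1}$ with probability at least $1/(d+1)$. On that event, $a(M)\le pe^{d+1}$. If $p\le e^{-d-1}$, it follows that
$$1-\theta\ge\frac{1-pe^{d+1}}{d+1}\ge e^{-d-1}-p.$$
Thus $\theta-p\le1-e^{-d-1}$. The same bound is immediate when $p>e^{-d-1}$.

For the lower bound, let $M=X$ consist of $d$ independent fair bits, and put $f(m,X)=\mathbf 1\{\sum_j(m_j\vee X_j)\ge5d/8\}$. The sum is $\mathrm{Bin}(d,1/2)$ at $m=M$ and $\mathrm{Bin}(d,3/4)$ at $m=G$. By Hoeffding's inequality, both $p$ and $1-\theta$ are at most $e^{-d/32}$. ∎
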